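# Safety-Aware Task Composition with Polynomially Many Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean task composition lets a reinforcement learning (RL) agent solve new tasks from value functions learned in advance. Leahy, Mann and Serlin added avoidance constraints to this framework. Their guarantee for prioritized safety requires either that the combined constraint be known during training or that the value tables grow by a factor of up to $2^n$, where $n$ is the number of labeled regions. We remove this requirement through three contributions: i) in every reversible planar environment, $O(n^7/\epsilon)$ value functions solve all tasks with exactly optimal safety and with path length within a factor $1+\epsilon$ of optimal, whatever the number of states and the shapes of the regions; ii) in every deterministic environment with strongly connected regions, including those with continuous actions, $n$ value functions give exactly optimal safety; and iii) exponential lower bounds show that min/max composition cannot achieve this, and that neither the $\epsilon$ nor the structural hypotheses on planarity, connectivity and determinism can simply be dropped.

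## 1 Introduction

An agent often learns which places it must avoid only after training has ended. A warehouse robot, for example, may be told each morning which zones are closed. It should then reach its target without entering a closed zone, cross as few other zones as possible, and take a short route. With $n$ zones there are $2^n$ possible closures, so it cannot train for each one.

Leahy, Mann and Serlin [1] call this objective *prioritized safety*. They compose tasks by entrywise minima and maxima of value functions. The difficulty is that a route around two obstacles need not resemble the best route around either one, so the composed policy may chatter (loop forever). Their composition theorem [1, Theorem 4] therefore needs an assumption whose cost is exponential in general. This paper shows that polynomially many value functions are enough.

**Contributions:** We give a stationary composition rule that handles every Boolean goal formula, every Boolean avoidance formula and any number of priority levels without chattering. (1) Our main result, Theorem 1, gives a library of at most $20n^7/\epsilon$ policies with optimal safety and $(1+\epsilon)$-optimal length in reversible planar environments. These include all four-neighbor grid worlds with walls. The result extends to graphs excluding a fixed minor. (2) Theorem 2 gives optimal safety from $n$ policies in arbitrary state and action spaces. (3) Theorems 3 and 4 give the lower bounds. In particular, exactly optimal length requires exponential storage even in the plane.

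**Related work:** The closest work is [1], which builds on the Boolean task algebra of Nangue Tasse et al. [2]. Terrés-Caballero and van Hoof [3] show that two extended value functions suffice for deterministic tasks that differ only in terminal rewards. They also give stochastic MDPs with exponentially many optimal policies. Theorem 4(d) shows that, with avoidance, an exponential barrier holds for arbitrary encodings and for very weak approximation. Skill Machines [4] track violated constraints in an augmented state. Comp-LTL [5] plans over a region graph using minimum-violation policies. It is proved sound, and leaves path length to future work.

Planning over learned policies is classical [6] and has been applied to logical tasks [7, 8]. Such methods plan over a given set of subgoal, exit or boundary states [7–9]. For extended regions, the number of boundary states is not bounded in terms of $n$. Our rule combines this kind of planning with generalized policy improvement [10], and Theorem 2 is a short consequence. The main new ingredient is the library in Theorem 1, whose size is independent of the state space.

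Several ideas come from graph algorithms. Placing waypoints along paths follows Thorup's distance oracles [11]. Forbidden-set distance labels [12] take a label for each forbidden vertex, whereas we forbid whole regions. Lemma 4 is in the spirit of Eiben and Kanj's work on connected obstacles [13], and uses the shattering-to-minor argument of Chepoi et al. [14]. Our lower bounds are related to those for color faults [15] and planar cut sparsifiers [16]. The quadratic energy in Section A.5 borrows from the anti-integrable limit of Aubry and Abramovici [17].

## 2 Problem formulation

### 2.1 Labeled Markov decision processes

An *environment* is a deterministic Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, and a set $\mathcal G$ of $n\ge1$ disjoint nonempty *regions* $g\subseteq\mathcal S$. Each region is labeled by a set of propositions, and all other states are unlabeled. The agent may stop at any state.

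A *path* $P$ is a finite sequence of steps, possibly empty and possibly repeating states. Its length $|P|$ is its number of steps. A step *enters* $g$ if it leads from outside $g$ into $g$. These are the steps that emit a symbol in [1]. Regions in [1] are connected, which we take in the following sense.

**Assumption 1.** Any state of a region can be driven to any other state of that region without leaving it.

An environment is *reversible* if it is finite and every step can be undone in one step. Its transitions then form an undirected graph $\Gamma$, and Assumption 1 is ordinary connectivity. We call it *planar* if $\Gamma$ is planar.

### 2.2 Safety properties

**Definition 1 (Task).** A task is a pair $(T,w)$ of targets $T\subseteq\mathcal G$ and weights $w:\mathcal G\to\{1,2,\dots\}\cup\{\infty\}$. We write $S_T$ for the union of the target regions. The *penalty* of a path is the sum of $w(g)$ over all its entries into regions $g$. Its *cost* is
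$$J(P)=(\text{penalty of }P,\ |P|).$$
Costs are added coordinatewise and compared lexicographically. All costs with infinite penalty are identified with $\infty$.

**Definition 2 (Optimal path).** A path is *feasible* if it ends in $S_T$ and has finite penalty. If a feasible path from $s$ exists, we call $s$ feasible and write $J^*(s)=(p^*(s),\ell^*(s))$ for the least cost of such a path.

The minimum exists because $\mathbb N^2$ is well ordered. The lexicographic order is the one that the penalty multiplier $C_p$ of [1] is chosen to enforce.

For a Boolean formula $\phi$, let $T$ consist of the regions satisfying $\phi$. Feasible paths of penalty $p^*(s)$ are then:

1. the *minimum-violation* paths of [1], if $w\equiv1$;
2. the *prioritized safety* paths of [1], if $w=\infty$ on the set $B$ of regions satisfying a bad formula $\phi_B$, and $w=1$ elsewhere.

Weights that are powers of $n+1$ express any number of priority levels.

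### 2.3 Problem definition

As in [1], we assume that optimal policies for the chosen training tasks are available, and ask how to use them.

**Problem 1.** Choose a small set of training tasks in advance. Given any $(T,w)$ at deployment, compose their solutions into a policy that, from every feasible $s$, stops in $S_T$ with penalty $p^*(s)$ and length close to $\ell^*(s)$.

### 2.4 Pointwise composition

In [1], each literal has a table $Q(s,j,a)$ whose *slices* $j$ are indexed by goals. Conjunction takes entrywise minima, disjunction takes entrywise maxima, and the agent plays the action of a largest entry. We call any rule of this form *pointwise*, whatever its slices and entries.

For prioritized safety, [1, Assumption 3] offers two options. The first permits only one negated policy in a composition, so conjunctions of negations must be trained beforehand. The second adds slices for sets $G_{ok}$ of regions that may be crossed, and uses all $2^n$ sets for arbitrary layouts.

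## 3 Composition through waypoints

We also train policies that may cross a prescribed set of regions. We chain these policies together, so that one of them need only be useful on part of a route.

### 3.1 Skills and their composition

**Definition 3 (Skill).** Let $C\subseteq\mathcal G$, and let the *destination* $Y$ be a region or a single state. The skill $\sigma=(C,Y)$ is a stationary policy $\pi_\sigma$ that reaches $Y$, whenever possible, while entering only regions in $C$ and the region containing $Y$, if there is one. Subject to this, it minimizes the number of entries and then the number of steps. At each state $s$ it stores its action, its remaining length $\ell_\sigma(s)$, and the set $F_\sigma(s)$ of regions it will enter.

A skill corresponds to one slice of an extended value function, plus the $n$ bits of $F_\sigma$, which are successor features [10]. A *library* is a finite set of skills. Its single-state destinations are its *waypoints*.

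Given a task, price each skill by
$$J_\sigma(s)=\Big(\sum_{g\in F_\sigma(s)}w(g),\ \ell_\sigma(s)\Big),$$
with $J_\sigma(s)=\infty$ if the skill cannot reach its destination $Y_\sigma$ from $s$.

Form a directed graph on the destinations. For each waypoint $z$ and each skill with $z\notin Y_\sigma$, it has an arc $z\to Y_\sigma$ of weight $J_\sigma(z)$. Let $h(Y)$ be the distance from $Y$ to the set of destinations contained in $S_T$. Set $U=0$ on $S_T$, and
$$U(s)=\min_{\sigma:\ s\notin Y_\sigma}\big[J_\sigma(s)+h(Y_\sigma)\big]\qquad(s\notin S_T).\tag{1}$$

The *composed policy* stops on $S_T$. Elsewhere it plays $\pi_\sigma(s)$ for the first minimizer $\sigma$ in (1). A new task thus requires one shortest-path computation on the destinations, with no learning and no access to the transition function.

### 3.2 Theoretical analysis and comparison of policies

We state the guarantees here. Complete proofs are in the Supplementary Material.

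**Theorem 1.** Let $0<\epsilon\le1$. Every reversible planar environment with $n$ connected regions has a library of at most $20n^7/\epsilon$ skills with the following property. For every task and every feasible state $s$, the composed policy stops in $S_T$ with penalty exactly $p^*(s)$, after at most $(1+\epsilon)\ell^*(s)$ steps.

If $\Gamma$ is only assumed to have no $K_d$ minor, then $20(n+1)^{2d-1}/\epsilon$ skills suffice. For fixed $d$, the library can be computed from the environment in time polynomial in its size and $1/\epsilon$.

The library comes from a greedy procedure. It repeatedly takes a shortest path that meets a new set of regions and is disjoint from all earlier choices. Planarity stops the procedure after at most $n^3$ rounds. Every part of an optimal route then either meets a set of regions already found or touches a chosen path no longer than the route. In the second case, a waypoint on the chosen path is only a small detour away.

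| Method | Slices or skills | Avoidance constraints | Length |
|---|---|---|---|
| [1], first option | $n$ per trained constraint | fixed at training | optimal |
| [1], second option | up to $n2^n$ per literal | all | optimal |
| Theorem 1 (planar) | $20n^7/\epsilon$ in total | all, with priorities | factor $1+\epsilon$ |
| Theorem 2 | $n$ in total | all, with priorities | additive error |

**Remark 1.** Lengths are integers, so the policy in Theorem 1 is exactly optimal whenever $\ell^*(s)<1/\epsilon$. The analysis in [1] assumes that $C_p$ bounds all optimal lengths. Under that assumption, $O(n^7C_p)$ skills match direct training on every task in a reversible planar environment.

**Remark 2.** Adding skills can only decrease $U$. If the library contains $(\mathcal G\setminus B,g)$ for all $g\notin B$, then $U=J^*$ for every prioritized safety task with bad set $B$, since these skills optimize the task's own cost. Rule (1) therefore also gives exact optimality in the cases trained for in [1]. Minimum violation is the case $B=\emptyset$.

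## 4 Extension to continuous action spaces

Rule (1) selects among finitely many proposed actions and never optimizes over $\mathcal A$. It therefore applies unchanged to continuous spaces. The next result needs neither reversibility nor planarity.

**Theorem 2.** Consider a deterministic environment satisfying Assumption 1, with arbitrary state and action spaces. Choose any state $z_g$ in each region $g$, and take the $n$ skills $(\emptyset,z_g)$. For every task and every feasible $s$, the composed policy stops in $S_T$ with penalty exactly $p^*(s)$. Moreover, $U(s)=\infty$ exactly when $s$ is infeasible.

If the motions in Assumption 1 take at most $D$ steps, the policy takes at most $\ell^*(s)+2nD$ steps.

## 5 Lower bounds

We first show that no choice of rewards makes pointwise composition efficient. Ties between entries are broken by a fixed order.

**Theorem 3.** For every $k\ge1$ there is a reversible planar environment with $O(k)$ states and $n=3k+2$ single-state regions with the following property. Any pointwise rule that produces prioritized safety paths for all feasible conjunctions of literals has at least $2^k$ slices.

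Next we allow much more general rules. A *local scheme with $b$ bits* attaches a $b$-bit string to each state of an environment before the task is known. It chooses an action, or stops, by a function of the current state, its string and the task. This function is arbitrary, but is the same for all environments with $n$ regions.

The string may contain all table entries at the state, together with any global summary. For example, rule (1) with $m$ skills in a finite environment is a local scheme with $O(m^2(n+\log(|\mathcal S||\mathcal A|)))$ bits.

**Theorem 4.** Let $k\ge2$. A local scheme needs $b\ge2^k$ bits if it guarantees any one of the following for all prioritized safety tasks and feasible states.

- **(a)** A feasible path of penalty $p^*$ and length at most $(1+\epsilon)\ell^*$, where $0\le\epsilon\le121^{-k}/(18k)$, in reversible planar environments with $4k+2$ connected regions.
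- **(b)** A feasible path of length at most $2^k\ell^*$, in reversible environments with $2k+1$ connected regions.
- **(c)** A feasible path, in deterministic environments with $2k+1$ regions that are connected only when the directions of steps are ignored.
- **(d)** A feasible path with probability at least $2^{-k}$ whenever probability one is attainable, in stochastic MDPs with $2k+1$ single-state regions.

All four bounds hold for environments with $\log(|\mathcal S||\mathcal A|)=O(k)$.

Part (a) rules out $\epsilon=0$ in Theorem 1 with polynomially many skills. Taking the largest admissible $k$ gives $b=\Omega(\epsilon^{-1/7})$ with only $O(\log(1/\epsilon))$ regions, so polynomial dependence on $1/\epsilon$ is also necessary. Part (b) shows that Theorem 1 needs a restriction on $\Gamma$. Parts (c) and (d) show that Theorem 2 fails without either of its hypotheses.

## 6 Limitations

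The guarantees assume exactly solved skills, and we report no experiments. The library of Theorem 1 is selected using the transition graph, whereas that of Theorem 2 needs only one state per region. We do not claim that the exponent $7$ is optimal, and the saving over $2^n$ in Theorem 1 is asymptotic. Assumption 1 may fail for systems with momentum. The lower bounds concern deterministic stationary rules of the forms defined in Section 5. They do not cover an agent that searches a full model at deployment.

## 7 Conclusion and future work

Prioritized safety can be composed for all Boolean formulas without knowing the constraints in advance. In deterministic environments with strongly connected regions, optimal safety needs only $n$ skills. In the plane, near-optimal length needs polynomially many, while exact length can need exponentially many. Natural next questions are the best exponent in Theorem 1 and whether its library can be found from sampled trajectories.

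**Broader impact.** The rule detects an infeasible task before the agent moves. With approximate value functions, this check and the safety guarantees would need separate validation.

## A Supplementary Material

### A.1 Properties of the composed policy

Call a path *plain* if it never returns to a region it has left, including the region where it starts. Subpaths of plain paths are plain. A *stretch* of a path is a maximal block of consecutive states that all lie in one region or are all unlabeled. A plain path has at most $2n+1$ stretches.

**Lemma 1.** For any weights, a path of finite, minimum cost from a state to a set of states is plain.

*Proof.* Suppose the path leaves $g$ and returns. By Assumption 1, the excursion can be replaced by a path inside $g$. This removes at least one entry and adds none, so the penalty decreases. ∎

In particular, the run of a skill is plain, and $J_\sigma(s)$ is its true cost under the task.

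Say that $\sigma=(C,Y)$ *covers* a plain path $R$ if $R$ ends in $Y$, enters every region of $C$, and enters no other region except possibly the one containing $Y$.

**Lemma 2.** If $\sigma$ covers a path $R$ starting at $s$, then $J_\sigma(s)\le J(R)$ for every task.

*Proof.* We may assume $J(R)<\infty$. The path $R$ is admissible for $\sigma$, so the skill has a run from $s$.

Every region entered by this run is entered by $R$. For regions in $C$, this holds by definition. If the run enters the region containing $Y$, then $s$ lies outside that region because the run is plain, so $R$ enters it too.

If $R$ enters an additional region, its penalty is strictly larger. Otherwise the two paths have the same penalty and the same number of entries. The run is then no longer than $R$, by optimality of the skill. ∎

A *covered route* is a path cut into consecutive pieces, each covered by a library skill, such that the last destination is contained in $S_T$ and all earlier destinations are waypoints.

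**Lemma 3.** (i) If $U(s)<\infty$, the composed policy stops in $S_T$ with cost at most $U(s)$. (ii) If $P$ is a covered route from $s$, then $U(s)\le J(P)$.

*Proof.* The shortest-path equations for $h$ give $U(z)=h(z)$ at every waypoint. We claim that, for all $s$ and $\sigma$,
$$U(s)\le J_\sigma(s)+h(Y_\sigma).\tag{2}$$
This is immediate if $s\in S_T$ or $s\notin Y_\sigma$. In the remaining case, either $Y_\sigma$ is the waypoint $s$ and equality holds, or $Y_\sigma$ is a non-target region with no outgoing arcs and $h(Y_\sigma)=\infty$.

(i) Let the policy select $\sigma$ at $s\notin S_T$ and step to $s'$ at cost $c$. Skills are stationary, so $J_\sigma(s)=c+J_\sigma(s')$. By (2),
$$U(s)=c+J_\sigma(s')+h(Y_\sigma)\ge c+U(s').$$
Since $c\ge(0,1)$, the value $U$ strictly decreases in the well-ordered set $\mathbb N^2$. Hence the policy reaches $S_T$. Summing the inequalities bounds its cost by $U(s)$.

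(ii) Work backward through the pieces. The last destination has $h=0$. At each piece apply (2) and Lemma 2, and at each cut use $U=h$. ∎

### A.2 Proof of Theorem 1

Let $\operatorname{reg}(P)$ be the set of regions that contain a state of $P$. Let $\kappa\ge1$ be the largest number of pairwise vertex-disjoint plain paths whose sets $\operatorname{reg}(P)$ are nonempty and distinct.

**Lemma 4.** If $\Gamma$ is planar, then $\kappa\le n^3$. If $\Gamma$ has no $K_d$ minor, then $\kappa\le(n+1)^{d-1}$.

*Proof.* Fix such a family of paths.

*Planar case.* At most $n+\binom n2$ of the paths meet at most two regions. Group the others by the unordered pair $\{a,b\}$ consisting of the first and last regions they meet. Here $a\ne b$ because the paths are plain.

Consider a group of $q$ paths. Let $I_j$ be the part of the $j$th path strictly between its stretches in $a$ and $b$. The sets $I_j$ are nonempty, connected, pairwise disjoint, and disjoint from $a\cup b$. They meet distinct sets of regions.

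Contract $a$ and $b$ to single vertices, which preserves planarity. For each $j$, choose a simple $a$–$b$ path $P_j$ with nonempty interior contained in $I_j$. Order the indices cyclically as these paths leave $a$ in a plane embedding.

For each region $g\notin\{a,b\}$, the indices $j$ with $I_j\cap g\ne\emptyset$ form a cyclic interval. Otherwise there are indices $i,j,i',j'$ in cyclic order such that $g$ meets $I_j$ and $I_{j'}$ but misses $I_i$ and $I_{i'}$. The cycle $P_i\cup P_{i'}$ separates the interiors of $P_j$ and $P_{j'}$. But the connected set $I_j\cup g\cup I_{j'}$ contains both interiors and avoids this cycle, a contradiction.

So, going once around the cyclic order, each of the other $n-2$ regions changes membership at most twice. If $q\ge2$, every consecutive pair differs in some region, which gives $q\le2(n-2)$. This also holds for $q=1$, since then $n\ge3$. Therefore
$$\kappa\le n+\binom n2+n(n-1)(n-2)\le n^3.$$

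*Excluded minor.* A family of sets *shatters* $X$ if its intersections with $X$ include all subsets of $X$. The Sauer–Shelah lemma [18] states that a family of subsets of an $n$-element set that shatters no $d$-element set has at most $\sum_{i<d}\binom ni\le(n+1)^{d-1}$ members.

Suppose the sets $\operatorname{reg}(P)$ shatter a set of $d$ regions. For each pair of these regions, some path meets that pair and none of the other $d-2$. It contains a subpath joining the pair whose interior avoids all $d$ regions. Different pairs use different paths of the family, so these subpaths are disjoint. Contracting the regions gives a $K_d$ minor, a contradiction. ∎

It remains to construct a library of at most $20\kappa^2n/\epsilon$ skills.

**Choosing the region sets.** Having chosen $Z_1,\dots,Z_{i-1}$, let $Z_i$ be a shortest plain path that

- is vertex-disjoint from all earlier paths, and
- has a nonempty set $\operatorname{reg}(Z_i)$ different from all earlier ones.

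Stop when no such path exists. This yields $M\le\kappa$ paths. The set of candidates only shrinks, so $|Z_1|\le\dots\le|Z_M|$. Put
$$\mathcal C=\{\emptyset,\operatorname{reg}(Z_1),\dots,\operatorname{reg}(Z_M)\}.$$

**Lemma 5.** Let $R$ be a plain path of length at most $r$ that is disjoint from every $Z_i$ with $|Z_i|\le r$. Then $\operatorname{reg}(R)\in\mathcal C$.

*Proof.* The chosen paths of length at most $r$ form an initial segment $Z_1,\dots,Z_j$, possibly empty. If $\operatorname{reg}(R)\notin\mathcal C$, then $R$ is a candidate in round $j+1$. So $Z_{j+1}$ exists and has length at most $r$, a contradiction. ∎

**Choosing the waypoints.** Let
$$\Delta_i=\Big\lfloor\frac{\epsilon|Z_i|}{4n+2}\Big\rfloor+1.$$
In each stretch of $Z_i$, select the first state and every $\Delta_i$th state after it. Every state of $Z_i$ is then within $\epsilon|Z_i|/(4n+2)$ steps of a selected state along its own stretch. The number selected on $Z_i$ is at most
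$$2n+1+\frac{|Z_i|}{\Delta_i}\le2n+1+\frac{4n+2}{\epsilon}\le\frac{9n}{\epsilon}.$$

Let $W$ be the set of all selected states. The library consists of all $(C,Y)$ with $C\in\mathcal C$ and $Y$ either a region or a state of $W$. Its size is at most
$$(\kappa+1)(9\kappa n/\epsilon+n)\le20\kappa^2n/\epsilon.$$

**Covering an optimal path.** Fix a task and a feasible $s\notin S_T$. Let $P$ be an optimal path from $s$, ending in $g^*\in T$, and put $r=|P|$. By Lemma 1, $P$ is plain. Call a stretch of $P$ *marked* if it shares a state with some $Z_i$ of length at most $r$.

In each marked stretch, choose one such shared state $x$ and its path $Z_i$. Insert a round trip from $x$ to a nearest selected state along the stretch of $Z_i$ containing $x$. Reversibility allows this, and the trip takes at most $\epsilon r/(2n+1)$ steps.

The trip stays in the region of $x$, or stays unlabeled if $x$ is unlabeled. The resulting path $P'$ is therefore plain and has the same entries as $P$. There are at most $2n+1$ trips, so
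$$J(P')\le\big(p^*(s),\ (1+\epsilon)r\big).\tag{3}$$

Cut $P'$ at the waypoint of each trip. Let $R$ be one of the pieces. Let $Y$ be its final waypoint, or $g^*$ if it is the last piece.

The stretches of $R$ other than its first and last contain no cut, so they are whole unmarked stretches of $P$. If there are any, they form a subpath $R^\circ$ of $P$ to which Lemma 5 applies, and we put $C=\operatorname{reg}(R^\circ)\in\mathcal C$. If there are none, put $C=\emptyset$.

The piece $R$ enters every region of $C$. Its only other possible entry is into its last stretch, and hence into the region containing $Y$. So the library skill $(C,Y)$ covers $R$, and $P'$ is a covered route.

By Lemma 3, the composed policy follows a feasible path of cost at most $J(P')$. No feasible path has penalty below $p^*(s)$. By (3), its penalty is therefore exactly $p^*(s)$ and its length is at most $(1+\epsilon)\ell^*(s)$.

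**Running time.** To find $Z_i$, delete the vertices of the earlier paths. Run breadth-first search on pairs consisting of the current state and the set of regions met so far, starting from all paths of length zero. Forbid steps that enter a region already met, and halt at the first new nonempty set. Only the empty set and previously chosen sets are expanded, so at most $(\kappa+1)|\mathcal S|$ pairs are expanded. Each skill is then one shortest-path computation. ∎

### A.3 Proof of Theorem 2

Let $P$ be an optimal path from a feasible $s\notin S_T$. By Lemma 1 it enters distinct regions $g_1,\dots,g_q$, with $q\le n$. By optimality it ends upon entering $g_q\in T$.

For each $j<q$, insert a round trip inside $g_j$ from the entry state to $z_{g_j}$. At the end, append a path inside $g_q$ to $z_{g_q}$. Assumption 1 supplies these paths. The penalty is unchanged, and at most $2nD$ steps are added when the bound $D$ exists.

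Cut the new path at the inserted waypoints. The $j$th piece is plain and enters only $g_j$, so $(\emptyset,z_{g_j})$ covers it. By Lemma 3, the composed policy follows a feasible path costing no more than this route. Its penalty is thus $p^*(s)$, and the length bound follows.

This also shows that $U(s)<\infty$ for feasible $s$. The converse is Lemma 3(i). ∎

### A.4 Proof of Theorem 3

In all remaining constructions, each region has its own proposition. In a deterministic environment, a deterministic stationary policy that revisits a state loops forever. Its terminating runs are therefore simple paths.

The start $s$ has two moves.

- The *left* move leads to an unlabeled state $v_0$. For $1\le i\le k$, two single-state regions $g_i^+$ and $g_i^-$ are each adjacent to the unlabeled states $v_{i-1}$ and $v_i$. The state $v_k$ is adjacent to a single-state target $t$.
- The *right* move begins a path to $t$ through $k+1$ further single-state regions.

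For $x\in\{-1,1\}^k$, let $\phi_x=t\wedge\bigwedge_i\neg g_i^{-x_i}$, and let $Q_x$ be its composed table at $s$. The left route has penalty $k+1$ and the right route has penalty $k+2$. So the selected entry of $Q_x$ has the form $(j_x,\text{left})$.

Suppose $j_x=j_y$ for some $x\ne y$, and call the common entry $e$. By symmetry assume $Q_x(e)\le Q_y(e)$. The table of $\phi_x\wedge\phi_y$ is $\min(Q_x,Q_y)$, which is at most $Q_x$ everywhere and equals it at $e$. Its maximizers are thus maximizers of $Q_x$ and include $e$. Hence $e$ is selected again, and the agent moves left.

However, $\phi_x\wedge\phi_y$ forbids both $g_i^+$ and $g_i^-$ for some $i$, while the right route remains feasible. The rule therefore fails on a feasible task. So the $2^k$ slices $j_x$ are distinct. ∎

### A.5 Proof of Theorem 4

For each function $f:\{-1,1\}^k\to\{0,1\}$ we build an environment with regions $g_i^\pm$ for $1\le i\le k$. All these environments have the same start $s$ and the same actions at $s$. Unlisted actions leave the state unchanged. *Task $x$* asks for a target while forbidding all the regions $g_i^{-x_i}$.

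In each part we show that any acceptable action at $s$ for task $x$ determines $f(x)$. The string at $s$ then determines $f$. There are $2^{2^k}$ such functions, so $b\ge2^k$.

#### Part (a)

**A family of minimizers.** For $x\in\{-1,1\}^k$, let $p^x\in\mathbb R^k$ be the unique minimizer of
$$E_x(p)=\sum_{i=1}^{k-1}(p_{i+1}-p_i)^2+8\sum_{i=1}^k(p_i-x_i)^2.$$
Clipping coordinates to $[-1,1]$ does not increase $E_x$, so $p^x\in[-1,1]^k$. With the conventions $p_0=p_1$ and $p_{k+1}=p_k$, stationarity gives
$$8(p^x_i-x_i)=p^x_{i-1}-2p^x_i+p^x_{i+1}.$$
Hence $|p_i^x-x_i|\le\frac12$, and $p_i^x$ has sign $x_i$.

Let $x\ne y$, let $j$ be the last index where they differ, and put $e=p^x-p^y$. Then $|e_j|\ge1$, and $e_{i-1}=10e_i-e_{i+1}$ for $j<i\le k$. Backward induction from $e_{k+1}=e_k$ gives $|e_j|\le11^{k-j}|e_k|$. Therefore $|p_k^x-p_k^y|\ge11^{-k}$.

Put $\eta=121^{-k}$. Expanding $E_x$ about its minimizer gives $E_x(p)\ge E_x(p^x)+8\|p-p^x\|^2$. Consequently,
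$$E_x(p)\ge E_x(p^x)+8\eta\quad\text{whenever }p_k=p_k^y\text{ for some }y\ne x.\tag{4}$$

**A weighted plane graph.** Let $H_i=\{p_i^y:y\in\{-1,1\}^k\}$. Place $s$ at $(0,0)$ and a single-state target at $(2k+1,0)$.

1. For each $i$ and each $a\in H_i$, draw a *rung* from $(2i-1,a)$ to $(2i,a)$. Give it weight $1+8(a-\operatorname{sgn}a)^2$, split equally by a vertex at its midpoint.
2. In each layer $i$, join consecutive midpoints of positive height by vertical edges of weight $9k$. These midpoints form $g_i^+$. Form $g_i^-$ in the same way from the negative heights.
3. For $i<k$, join every right rung end in layer $i$ to every left rung end in layer $i+1$ by a straight segment. Make all crossings into vertices. An edge of slope $m$ and horizontal extent $u$ gets weight $u(4+m^2)$.
4. Join $s$ to every left rung end in layer $1$ with weight $1$. Join $(2k,p_k^y)$ to the target with weight $1+\eta f(y)$. This is well defined because the $p_k^y$ are distinct.

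Let $L_x=5k-2+E_x(p^x)$. Since $E_x(p^x)\le E_x(x)\le4(k-1)$, we have $L_x+\eta<9k$.

*Claim.* For task $x$ the least penalty is $k+1$. The least weight of a simple feasible path with that penalty is $L_x+\eta f(x)$.

Every path to the target crosses each of the $k$ vertical lines through the midpoints, so its penalty is at least $k+1$. The path through the rungs at heights $p_i^x$, joined by straight segments, has penalty $k+1$ and weight $L_x+\eta f(x)$.

Now take any simple feasible path of penalty $k+1$. If it uses a vertical edge, its weight is at least $9k$. Otherwise it visits exactly one midpoint in each layer, at a height $p_i$ of sign $x_i$, and crosses that rung from left to right.

Between rungs $i$ and $i+1$ it uses only edges from step 3. Let $X\ge1$ be their total horizontal extent, and let $\delta=p_{i+1}-p_i$, so $|\delta|\le2$. By Cauchy–Schwarz, their total weight satisfies
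$$\sum u(4+m^2)\ge4X+\frac{(\sum u|m|)^2}{X}\ge4X+\frac{\delta^2}{X}\ge4+\delta^2.$$
The last inequality is $(X-1)(4-\delta^2/X)\ge0$.

Adding the rungs and the two end edges, the path weighs at least $5k-2+E_x(p)+\eta f(y)$, where $p_k=p_k^y$. This is at least $L_x+\eta f(x)$: for $y=x$ by minimality of $p^x$, and for $y\ne x$ by (4). The claim follows.

**The environment.** Attach a mirror image of this graph on the other side of $s$. Give it its own regions and target, and use $1-f$ in place of $f$. There are now $4k+2$ regions. Task $x$ accepts either target and forbids $g_i^{-x_i}$ in both copies. One copy has optimal weight $L_x$ and the other has $L_x+\eta$. The identity of the better copy determines $f(x)$.

Let $N=2^{O(k)}$ be the total number of edges, and put $\Lambda=2N/\eta$. Replace each edge of weight $c$ by a path of $\lceil\Lambda c\rceil$ steps. New states on vertical edges belong to the corresponding region, and the others are unlabeled. The result is a reversible planar environment with connected regions and $2^{O(k)}$ states and actions.

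The better copy gives $\ell^*(s)\le\Lambda L_x+N=\Lambda(L_x+\eta/2)$. A simple path that starts into the worse copy stays there. If it is feasible with optimal penalty, its length is at least $\Lambda(L_x+\eta)$. Finally,
$$\frac{L_x+\eta}{L_x+\eta/2}>1+\frac{\eta}{18k}\ge1+\epsilon.$$
So the first move must enter the better copy, and it determines $f(x)$.

#### Part (b)

Join $s$ to two unlabeled states $u_0$ and $u_1$. For each $y\in\{-1,1\}^k$, add a *lane*
$$u_{f(y)},\ v_{y,1},\dots,v_{y,k},\ t,$$
where $v_{y,i}$ is a new state of $g_i^{y_i}$ and $t$ is the single-state target. Make each $g_i^\pm$ connected by joining a new center to each of its lane states by a corridor of $2^k(k+2)$ steps inside the region. All steps are reversible.

Every path from $s$ to $t$ meets every layer. So lane $x$ is optimal for task $x$, and $J^*(s)=(k+1,k+2)$.

Consider a simple path to $t$ whose first step goes to $u_{1-f(x)}$. If it traverses no corridor, it follows a single lane $y\ne x$ and enters a forbidden region. If it traverses a corridor, its length exceeds $2^k\ell^*(s)$. The first move must therefore go to $u_{f(x)}$.

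#### Part (c)

Use the environment of part (b), with every corridor directed away from its center. The regions remain connected when directions are ignored, but no corridor can be entered from a lane. Every simple feasible path for task $x$ therefore starts with $u_{f(x)}$.

#### Part (d)

Let $t$ and all the $g_i^\pm$ be single states, and put $\theta=2^{-k}/(2k)$. From $s$ the agent moves to $u_0$ or $u_1$. At $u_{f(y)}$, action $y$ leads to $t$ with probability $\theta$. Otherwise it leads to $g_i^{y_i}$ for a uniformly random $i$. From each $g_i^\pm$, the only move returns to $s$.

For task $x$, repeatedly choosing $u_{f(x)}$ and action $x$ succeeds with probability one.

A stationary policy that chooses $u_{1-f(x)}$ either never reaches $t$ or repeats some action $y\ne x$. In each round it reaches $t$ with probability $\theta$ and enters a forbidden region with probability at least $(1-\theta)/k$. Its success probability is at most
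$$\frac{\theta}{\theta+(1-\theta)/k}\le k\theta<2^{-k}.$$
So the first move again determines $f(x)$. ∎
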